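# Lower bounds for sparsest cuts with given number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsest cut problem with $k$ sources and $m$ edges and pairs reduces to $2^k$ parametric max-flow problems. We show that, under the Strong Exponential Time Hypothesis, it has no $O((2^km)^{1-\varepsilon})$ time algorithm, even on series–parallel graphs. Under the same hypothesis, we determine the optimal base of the exponential when the demand graph consists of copies of a fixed bipartite graph, clique, complete split graph or five-cycle. This base can be smaller than enumeration of the sources gives. The corresponding bounds on the size of exact linear formulations hold unconditionally.

*Keywords:* Sparsest cut problem; Number of sources; Demand graph; Lower bound

## 1. Introduction

How hard it is to find a sparsest cut depends on the pattern of the demands.

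**Problem 1.1** (*Sparsest cut problem*). A *network* $(G,T)$ consists of a connected undirected graph $G=(V,E)$ and a set $T$ of vertex pairs. Its size is $m=|E|+|T|$. The edges have integral capacities $c\geqslant0$, and the pairs have integral demands $d\geqslant0$. For $U\subseteq V$, let $c(U)$ and $d(U)$ be the total capacity and demand of the edges and pairs with exactly one end in $U$. Find a set attaining $\Phi=\min\{c(U)/d(U):d(U)>0\}$.

The pairs form the *demand graph*. The network has *$k$ sources* if this graph has a vertex cover of size $k$. Hong and Choi [9] solved this case by one parametric max-flow problem for each subset of the sources. With a current max-flow algorithm [2], this takes $2^km^{1+o(1)}$ time on polynomially bounded data. One may hope to share work among the $2^k$ problems, or to skip most of them. We examine both possibilities.

Our time bounds assume the Strong Exponential Time Hypothesis (SETH) [10]: for every $\eta>0$ there is a $q$ such that $q$-SAT on $\ell$ variables has no $O(2^{(1-\eta)\ell})$ time algorithm. The results are as follows.

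* Under SETH, the whole product $2^km$ is necessary. Time $O((2^km)^{1-\varepsilon})$ is impossible for every fixed polynomial relation between $m$ and $2^k$. This holds if $G$ is series–parallel, and also if $T$ consists of $k$ disjoint pairs (Theorem 4.1).
* Let the demand graph be $nH$, the disjoint union of $n$ copies of a fixed graph $H$. We define two integers $\lambda(H)\leqslant\pi(H)\leqslant\lambda(H)^2$. Time $\pi(H)^nm^{1+o(1)}$ suffices on polynomially bounded data, while $O((\lambda(H)^nm)^{1-\varepsilon})$ is impossible under SETH. The two integers coincide for bipartite graphs, cliques, complete split graphs and the five-cycle, among others (Proposition 2.4).
* Without any hypothesis, exact linear formulations need $2^{k-o(k)}m$ and $\lambda(H)^{n-o(n)}m$ inequalities, respectively, in the worst case (Theorem 5.2).

The next example is a variant of the server networks in [9].

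**Example 1.2** (*Services sharing a network*). Each of $n$ services has $s$ servers and $r\geqslant1$ users of its own, where $s$ and $r$ are fixed. A server has a demand to every other server and user of its service. Enumeration of the sources costs a factor $2^s$ per service. Under SETH, the optimal factor is the sum of the $\min\{2^r,s+1\}$ largest binomial coefficients $\binom si$. Thus enumeration is optimal exactly when $r>\log_2s$. With two servers and one user per service, the optimal exponential is $3^n$ rather than $4^n$.

Deciding whether $\Phi\geqslant1$ is a max-cut problem with the signed weights $d-c$. McCormick et al. [16] showed that the matching number of the positive edges separates the polynomial cases of that problem from the NP-hard ones. The closest lower bound we know is that of Lokshtanov et al. [15] for max-cut on graphs of small pathwidth. By switching alternate vertices on their clause paths, one can exclude $(2-\varepsilon)^km^{O(1)}$ time for $k$ sources under SETH. We do not claim this consequence as new. It leaves room for time $2^k+m^{O(1)}$, and it does not distinguish between demand graphs.

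We borrow the grouping of variables from [15] and the two poles of Section 3 from Chlamtáč et al. [5]. Listing the assignments to part of the variables goes back to Williams [17]. Krauthgamer and Trabelsi [12] used such listing for all-pairs max-flow in directed graphs.

On the polyhedral side, Fiorini et al. [8] proved an exponential lower bound for the cut polytope, and Kaibel and Weltge [11] obtained the base $1.5$. Braun et al. [3] proved lower bounds for formulations that approximate sparsest cuts. These bounds do not match the $O(2^km)$ upper bound. Xu and Liberti [18] construct flow formulations for binary polynomials by linearizing their positive terms. Proposition 2.1 follows the same principle.

## 2. Two parameters of the demand graph

Let $\tau(H)$ and $\mu(H)$ be the vertex cover number and matching number of a graph $H$. An orientation of $H$ *covers* a set $U\subseteq V(H)$ if no arc enters $U$. Let $\pi(H)$ be the least number of orientations that together cover all subsets of $V(H)$.

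A linear order of the vertices gives an orientation, from earlier to later, which covers all its initial segments. Let $S$ be a vertex cover and $Q\subseteq S$. Any order listing $Q$, then $V(H)\setminus S$, then $S\setminus Q$ covers every $U$ with $U\cap S=Q$. Hence $\pi(H)\leqslant2^{\tau(H)}$, which corresponds to the enumeration in [9]. Also, $\pi$ is submultiplicative under disjoint union.

**Proposition 2.1.** *Given $\pi$ orientations that cover all vertex sets of the demand graph, Problem 1.1 is solvable by $O(\pi\log W)$ max-flow computations, where $W\geqslant2$ bounds the sum of all capacities and demands.*

**Proof.** For an orientation $O$, let $\Delta_O(v)$ be the demand leaving $v$ minus the demand entering $v$. Then $\sum_{v\in U}\Delta_O(v)\leqslant d(U)$, with equality if no arc enters $U$. So, for $\beta\geqslant0$, we have $\Phi\geqslant\beta$ if and only if each given $O$ satisfies
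$$c(U)\geqslant\beta\sum_{v\in U}\Delta_O(v)\quad\text{for all }U\subseteq V.\tag{1}$$
By the max-flow min-cut theorem, (1) holds exactly when $G$ has a flow within the capacities whose net outflow at each $v$ is $\beta\Delta_O(v)$. One max-flow computation finds such a flow or a set of sparsity less than $\beta$. Sparsities lie in $[0,W]$, and distinct ones differ by at least $W^{-2}$. Thus $O(\log W)$ bisection steps find an optimal set. □

Max-flow with polynomially bounded integral data takes $m^{1+o(1)}$ time [2]. This gives the upper bounds on time stated in Section 1.

We turn to the second parameter. All polynomials below are in 0–1 variables and are reduced by $x^2=x$. Consider a quadratic polynomial $p(x,u)$ with integer coefficients, where $x$ is indexed by $V(H)$ and $u$ is auxiliary. Call it an *$H$-penalty* if

* $p\geqslant0$ at all 0–1 points, and
* every product of two variables with a positive coefficient is $x_vx_w$ for an edge $vw$ of $H$.

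The penalty *defines* the family of sets whose characteristic vectors $x$ satisfy $p(x,u)=0$ for some $u$. Let $\lambda(H)$ be the largest size of a family that is defined by an $H$-penalty and is an antichain under inclusion.

Adding penalties with separate auxiliary variables imposes their conditions simultaneously. Hence $\lambda$ is supermultiplicative under disjoint union. It does not decrease when edges are added. The next lemma is a standard quadratization argument; compare [1].

**Lemma 2.2.** *Suppose a family of sets $A\subseteq V(H)$ is specified by conditions, each depending only on the intersection of $A$ with one clique of $H$. Then it is defined by an $H$-penalty.*

**Proof.** It suffices to treat one condition, on a clique with variables $x_0,\dots,x_{j-1}$. Put $\theta=\sum_i2^ix_i$. Let $f(\theta)$ be $0$ if the condition holds and $1$ otherwise. The second differences of $f(\theta)-\theta^2$ are nonpositive. Therefore
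$$f(\theta)=\theta^2+\alpha+\alpha'\theta-\sum_i\gamma_i\max\{0,\theta-i\}$$
for some integers $\alpha,\alpha'$ and $\gamma_i\geqslant0$. This is the minimum over $u$ of
$$\theta^2+\alpha+\alpha'\theta+\sum_i\gamma_iu_i(i-\theta),$$
whose positive products all come from $\theta^2$. □

**Lemma 2.3.** *Every graph satisfies $2^{\mu(H)}\leqslant\lambda(H)\leqslant\pi(H)\leqslant2^{\tau(H)}\leqslant\lambda(H)^2$.*

**Proof.** For the first inequality, apply Lemma 2.2 to the sets that consist of one end of each edge of a fixed maximum matching. The last one then follows from $\tau\leqslant2\mu$.

For the second, let $p$ define an antichain, and suppose one orientation covers two distinct members $A$ and $A'$. No edge joins $A\setminus A'$ to $A'\setminus A$, since its arc would enter $A$ or $A'$. Let $\xi$ and $\xi'$ be zeros of $p$ corresponding to $A$ and $A'$. Then
$$p(\xi\wedge\xi')+p(\xi\vee\xi')\leqslant p(\xi)+p(\xi')=0.$$
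Indeed, this inequality holds for each negative product, and it holds with equality for every other term. So $A\cap A'$ belongs to the antichain, a contradiction. □

The *complete split graph* $H_{s,r}$ consists of a clique of $s$ vertices, an independent set of $r$ vertices, and all edges between the two.

**Proposition 2.4.** *In each of the following cases, $\lambda(H)=\pi(H)$.*

(i) *$\tau(H)=\mu(H)$, as holds for bipartite graphs. The common value is $2^{\tau(H)}$.*

(ii) *$H=H_{s,r}$ with $r\geqslant0$. The value is the sum of the $\min\{2^r,s+1\}$ largest coefficients $\binom si$. For the clique $K_s$ it is $\binom s{\lfloor s/2\rfloor}$.*

(iii) *$H-X$ is a disjoint union of cliques, and the vertices of $X$ can be assigned to distinct cliques of odd order among them, each vertex being completely joined to its clique. The value is $2^{|X|}\pi(H-X)$.*

(iv) *$H$ is the five-cycle. The value is $5$.*

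*Equality is preserved by disjoint unions, and the values multiply.*

**Proof.** Case (i) follows from Lemma 2.3. So does the last assertion, because $\lambda$ is supermultiplicative and $\pi$ is submultiplicative. In the other cases we bound $\lambda$ from below and $\pi$ from above.

(ii) Let $S$ be the clique and $I$ the independent set. Put $L=\min\{2^r,s+1\}$ and $i_0=\lfloor(s-L+1)/2\rfloor$. The claimed value counts the subsets of $S$ in the middle levels $i_0,\dots,i_0+L-1$.

Take distinct sets $Y_0,\dots,Y_{L-1}\subseteq I$ of nonincreasing size, and let
$$\mathcal A=\{Q\cup Y_j:\ 0\leqslant j<L,\ Q\subseteq S,\ |Q|=i_0+j\}.$$
If $Q\cup Y_j\subseteq Q'\cup Y_{j'}$, then $j\leqslant j'$ and $Y_j\subseteq Y_{j'}$. This forces $j=j'$ and $Q=Q'$, so $\mathcal A$ is an antichain. Membership in $\mathcal A$ amounts to one condition on $S$ and one on each clique $S\cup\{v\}$, $v\in I$. Lemma 2.2 gives $\lambda(H)\geqslant|\mathcal A|$.

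For the upper bound, use the partition of $2^S$ into symmetric chains [4]. Each chain $\mathcal C$ has one set of each size $j,j+1,\dots,s-j$, for some $j$. The sets $U$ with $U\cap S\in\mathcal C$ can be covered in either of two ways:

* for each $Q\in\mathcal C$, use the order $Q,\ I,\ S\setminus Q$;
* for each $Y\subseteq I$, use the order $Y,\ S,\ I\setminus Y$, with $S$ ordered so that the members of $\mathcal C$ are initial segments.

Thus $\pi(H)\leqslant\sum_{\mathcal C}\min\{|\mathcal C|,2^r\}$. Each chain has exactly $\min\{|\mathcal C|,2^r\}$ members in the $L$ middle levels, so this sum is $|\mathcal A|$. (The same count proves Erdős's extension of Sperner's theorem [6].)

(iii) Directing the edges at a vertex $v$ all outward or all inward shows that $\pi(H)\leqslant2\pi(H-v)$. This gives the upper bound. For the lower bound, add each vertex of $X$ to its clique and delete all edges between the resulting cliques. Then use (ii) and $\binom{2j+2}{j+1}=2\binom{2j+1}j$.

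(iv) Let $e(A)$ be the number of edges inside $A$. Since $|A|-e(A)\leqslant2$, we have $2-|A|+2e(A)\geqslant e(A)$. The left side is therefore a penalty, and it defines the five independent sets of size two.

For the upper bound, take the five orientations with exactly two counterclockwise edges, these two being disjoint. Direct the edges of a cut away from $U$. They are alternately clockwise and counterclockwise. If the cut has four edges, its two counterclockwise edges are disjoint, and $U$ is covered. If it has two, there are two edges disjoint from the counterclockwise one. At least one of them is outside the cut, so $U$ is again covered. A set with an empty cut is covered by every orientation. □

## 3. Construction of the networks

We first turn a quadratic polynomial into a network. Let
$$F(x)=e_0+\sum_ve_vx_v-\sum_{vw\in E_0}c_{vw}x_vx_w+\sum_{vw\in T_0}d_{vw}x_vx_w$$
have integer coefficients, with $c_{vw},d_{vw}\geqslant0$. Take a vertex for each variable. Make $E_0$ a set of edges with capacities $c_{vw}$, and $T_0$ a set of pairs with demands $d_{vw}$. Let $C_v$ and $D_v$ be the resulting total capacity and demand at $v$.

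Add two *poles* $\top$ and $\bot$, and join each $v$ to them by edges with
$$c_{v\top}=\max\{0,C_v-2e_v\},\qquad c_{v\bot}=D_v+\max\{0,2e_v-C_v\}.\tag{2}$$
Finally, make $\top\bot$ both an edge and a pair. Give it nonnegative values, one of them zero, such that
$$c_{\top\bot}-d_{\top\bot}=2e_0-\sum_vc_{v\top}.$$

**Lemma 3.1.** *The set $U=\{\top\}\cup\{v:x_v=1\}$ satisfies $c(U)-d(U)=2F(x)$. Moreover, $\Phi\geqslant1$ if and only if $F\geqslant0$ at all 0–1 points.*

**Proof.** Since $2x_vx_w=x_v+x_w-|x_v-x_w|$,
$$2F(x)=2e_0+\sum_v(2e_v-C_v+D_v)x_v+\sum_{E_0}c_{vw}|x_v-x_w|-\sum_{T_0}d_{vw}|x_v-x_w|.$$
The two pole edges at $v$ contribute $c_{v\top}+(2e_v-C_v+D_v)x_v$ to $c(U)$. This proves the identity, which accounts for all cuts separating the poles. Any other cut has a side $U$ containing no pole, and then
$$c(U)\geqslant\sum_{v\in U}c_{v\bot}\geqslant\sum_{v\in U}D_v\geqslant d(U).\qquad\square$$

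From now on we treat two cases together. Each has a parameter $\kappa$ and a base $\rho\geqslant2$.

**Case (a).** $G$ is series–parallel, there are $\kappa$ sources, and $\rho=2$.

**Case (b).** The demand graph is $\kappa H$, for a fixed nonempty graph $H$ without isolated vertices, and $\rho=\lambda(H)$. Implicit constants may depend on $H$.

For an even $t\geqslant2$, we choose a graph $B$, called a *block*, and a $B$-penalty $p$ that defines an antichain $\mathcal A$.

* In case (a), $B=K_t$ and $p=(\sum_vx_v-t/2)^2$.
* In case (b), $B=tH$ and $p$ is the sum of $t$ disjoint copies of a penalty attaining $\lambda(H)$.

In both cases $p$ has $O(t^2)$ terms, and $R=|\mathcal A|$ satisfies
$$\rho^t/(t+1)\leqslant R\leqslant\rho^t.\tag{3}$$

Let $g\geqslant q\geqslant1$. We write $A=(A_1,\dots,A_g)$ for an element of $\mathcal A^g$, and $A_J$ for its restriction to an index set $J$. A function on $\mathcal A^g$ is *$q$-local* if it has the form
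$$h(A)=h^0-\sum_{J,P}w_{J,P}\,[A_J=P].\tag{4}$$
Here $J$ runs over the $q$-subsets of $\{1,\dots,g\}$, $P$ runs over $\mathcal A^J$, the coefficients are integers, and $w_{J,P}\geqslant0$. Brackets denote an indicator. Any sum of integer functions of at most $q$ coordinates has this form: write each summand as its maximum minus a nonnegative function.

The next proposition places $N$ such functions in one network. They all use the same blocks, so $\kappa$ does not grow with $N$. A negative value of any one function is detected, however large the others are.

**Proposition 3.2.** *Let $N\geqslant1$. In each of the two cases there is a network with $\kappa=gt+1$ and*
$$N\binom gq\leqslant m\leqslant O\big(N(gR)^qqt^2\big),\tag{5}$$
*together with sets $U_{y,A}$ for $1\leqslant y\leqslant N$ and $A\in\mathcal A^g$, with the following property. For any $q$-local functions $h_1,\dots,h_N$, there are capacities and demands such that*

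(i) *$c(U_{y,A})-d(U_{y,A})=2h_y(A)$ for all $y$ and $A$;*

(ii) *$\Phi\geqslant1$ if and only if every $h_y$ is nonnegative on $\mathcal A^g$.*

**Proof.** Take $g$ copies $(x^j,u^j)$ of the variables of $p$. Let $A_j\subseteq V(B)$ be the set represented by $x^j$. Add a variable $z_y$ for each $y$, and a variable $a_{y,J,P}$ for each $y$ and each $(J,P)$ in (4). Define
$$\operatorname{mis}_{J,P}(x)=\begin{cases}\displaystyle\sum_{j\in J}\sum_{v\notin P_j}x^j_v&\text{in case (a)},\\[3mm]\displaystyle\sum_{j\in J}\sum_{v\in P_j}(1-x^j_v)&\text{in case (b)}.\end{cases}$$
This is a nonnegative integer. When all $A_j$ lie in $\mathcal A$, it vanishes exactly when $A_J=P$, because $\mathcal A$ is an antichain.

Let $h_y^0$ and $w_{y,J,P}$ be the coefficients of $h_y$, and put $\Lambda=\sum_y\big(|h_y^0|+\sum_{J,P}w_{y,J,P}\big)$. We apply Lemma 3.1 to
$$F=\Lambda\sum_{j=1}^gp(x^j,u^j)+\sum_{y=1}^N\Big(h_y^0z_y+\sum_{J,P}w_{y,J,P}\,a_{y,J,P}\big(\operatorname{mis}_{J,P}(x)+1-2z_y\big)\Big).\tag{6}$$
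Edges and pairs are kept even if their coefficient is zero. The network is then independent of the functions $h_y$.

The sum over $y$ in (6) is always at least $-\Lambda$. Hence $F\geqslant0$ whenever some $p(x^j,u^j)$ is positive. Suppose all of them vanish, so that $A\in\mathcal A^g$. The factor $\operatorname{mis}_{J,P}(x)+1-2z_y$ equals $-1$ if $z_y=1$ and $A_J=P$, and is nonnegative otherwise. Minimizing over the variables $a$ therefore gives
$$\min_aF=\sum_yz_yh_y(A).$$
Every $A\in\mathcal A^g$ occurs in this way, and the $z_y$ are free. This proves (ii).

To define $U_{y,A}$, choose zeros $(x^j,u^j)$ of $p$ that represent $A$. Set $z_y$ and the variables $a_{y,J,A_J}$ to one, and set all other variables $z$ and $a$ to zero. At this point $F=h_y(A)$, and Lemma 3.1 gives (i).

It remains to identify the network. In case (a), the only negative products are $a_{y,J,P}z_y$. A vertex $a=a_{y,J,P}$ has $C_a=2w_{y,J,P}=2e_a$. By (2), the edge $a\top$ always has capacity zero, and we delete it. Then $G$ is the parallel composition of

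* the edge $\top\bot$;
* a path $\top,v,\bot$ for each block vertex $v$;
* for each $y$, the edge $\top z_y$ in series with the parallel composition of the edge $z_y\bot$ and the paths $z_y,a_{y,J,P},\bot$.

So $G$ is series–parallel. The $gt$ block vertices and $\top$ cover all pairs.

In case (b), all positive products come from the penalties. We take all edges of the $g$ blocks as pairs. We then complete the pair $\top\bot$ to one more copy of $H$, using zero demands, and attach any new vertices to $\bot$ by edges of capacity zero. The demand graph becomes $(gt+1)H$.

Finally, there are $N\binom gqR^q$ variables $a$, each occurring in $O(qt)$ products. This gives (5). □

## 4. Hardness of case with given number of sources

**Theorem 4.1.** *Assume SETH. Let $0<\varepsilon<1$, and let $\delta\geqslant0$ be rational. In neither case (a) nor case (b) can $\Phi\geqslant1$ be decided in time*
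$$O\big((\rho^\kappa m)^{1-\varepsilon}\big).$$
*This remains true for instances with $2^{\delta\kappa}\leqslant m\leqslant2^{\delta\kappa+\sqrt\kappa}$ and with all capacities and demands at most $m^4$.*

**Proof.** Suppose there is such an algorithm. By (3), we can fix an even $t$ for which $b=\lfloor\log_2R\rfloor$ satisfies
$$t\log_2\rho\leqslant(1+\varepsilon)b.$$
Now fix any $q$. Consider a $q$-CNF formula with $\ell$ variables, where $\ell$ is large, and with $M=O(\ell^q)$ distinct clauses.

Let $g$ be the least integer with $gb+\lceil\delta(gt+1)\rceil\geqslant\ell$. After adding $O(1)$ unused variables, we may assume equality. Then $g=\ell/(b+\delta t)+O(1)$, and in particular $g\geqslant q$. Put $\kappa=gt+1$ and $N=2^{\lceil\delta\kappa\rceil}$.

Divide $gb$ of the variables into $g$ groups of size $b$, and let $y$ index the $N$ assignments to the remaining variables. Fix a surjection from $\mathcal A$ onto $\{0,1\}^b$. Each pair $(y,A)$ now describes a truth assignment, and every assignment is described. Let $h_y(A)$ be the number of clauses it violates, minus one.

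These functions are $q$-local. To see this, assign each clause to a $q$-set $J$ that contains all the groups it meets. Then (4) holds with $h_y^0=M-1$, where $w_{y,J,P}$ counts the clauses assigned to $J$ that are satisfied by $y$ and $P$. Proposition 3.2 gives an instance with $\Phi<1$ exactly when the formula is satisfiable.

By (5), $m=\Theta(N\ell^q)$, which lies in the required range for large $\ell$. Also $M=O(m)$, so $\Lambda=O(m^2)$. The absolute values of the coefficients of (6) thus sum to $O(m^3)$. Hence all capacities and demands are at most $m^4$ for large $\ell$.

The instance is built in time
$$N\ell^{O(q)}=2^{\ell\delta t/(b+\delta t)}\ell^{O(q)}.$$
Moreover,
$$\rho^\kappa m=O\big(2^{(1+\varepsilon)gb}N\ell^q\big)=O\big(2^{(1+\varepsilon)\ell}\ell^q\big).$$
The supposed algorithm therefore takes $O(2^{(1-\varepsilon^2)\ell}\ell^q)$ time. Both $\delta t/(b+\delta t)$ and $1-\varepsilon^2$ are less than one and independent of $q$. This contradicts SETH. □

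Case (b) with $H=K_2$ is the problem with $k$ disjoint pairs. For the graphs of Proposition 2.4, the theorem matches Proposition 2.1. In particular, $H=H_{s,r}$ gives Example 1.2.

The freedom in $\delta$ shows that neither factor of $2^km$ can be reduced at the price of an additive term.

**Corollary 4.2.** *Assume SETH, and let $0<\varepsilon<1<C$. The $k$-source problem on series–parallel graphs is solvable neither in time $O(2^km^{1-\varepsilon}+m^C)$ nor in time $O((2-\varepsilon)^km^{1+o(1)}+C^k)$.*

**Proof.** Take $0<\delta<1/C$ for the first bound and $\delta>\log_2C$ for the second. When $m=2^{(\delta+o(1))k}$, each bound is $O((2^km)^{1-\varepsilon'})$ for some $\varepsilon'>0$. □

## 5. Size of linear formulations

For a network $(G,T)$, consider the cone
$$K(G,T)=\{(c,d)\in\mathbb R_+^E\times\mathbb R_+^T:\ c(U)\geqslant d(U)\text{ for all }U\subseteq V\}.$$
An *exact linear formulation* is a system of linear equations and inequalities, in $(c,d)$ and any extra variables, whose solution set projects onto $K(G,T)$. Its *size* is the number of inequalities. Such a system gives a linear program for $\Phi=\max\{\beta:(c,\beta d)\in K(G,T)\}$.

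The flows in the proof of Proposition 2.1, with $\beta=1$, give a formulation of size at most $2\pi m$. Each orientation needs two inequalities per edge, and we add $d\geqslant0$. So size $2^{k+1}m$ suffices for $k$ sources, and size $2\pi(H)^nm$ suffices for the demand graph $nH$.

For the lower bound we use part of the unique disjointness matrix of [8]. Identify $A\in\mathcal A^g$ with the $g$-set $\{(j,A_j):1\leqslant j\leqslant g\}$. For $Z\subseteq\{1,\dots,g\}\times\mathcal A$, put
$$f_Z(A)=(|Z\cap A|-1)^2.$$
A *positive rectangle* of a matrix is a submatrix whose entries are all positive. Estimates similar to the next one appear in work on pattern matrices [14] and on low-dimensional polytopes [13]. We prove the form needed here.

**Lemma 5.1.** *Let $g,R\geqslant2$ and $\sigma=\lceil3g^2\ln R\rceil$. At least $\frac18(R/(g\sigma))^g$ positive rectangles are needed to cover the positive entries of the matrix $(f_Z(A))_{Z,A}$.*

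**Proof.** Choose $A$ uniformly. Independently, put each element into $Z$ with probability $1/g$. The event $Z\cap A=\emptyset$ has probability $(1-1/g)^g\geqslant1/4$, and its entries are positive.

Consider a positive rectangle $\mathcal Z\times\mathcal B$. By the sunflower lemma [7], any family of more than $g!(\sigma-1)^g$ sets of size $g$ contains $\sigma$ sets that consist of a common core and pairwise disjoint nonempty petals. Removing such sunflowers repeatedly partitions $\mathcal B$ into sunflowers and at most $(g\sigma)^g$ other sets.

Fix a set $A$ in one of the sunflowers. If $Z\in\mathcal Z$ and $Z\cap A=\emptyset$, then $Z$ misses the core. Since the rectangle is positive, $Z$ meets no petal in exactly one element. A random $Z$ meets a petal of size $j\leqslant g$ in exactly one element with probability
$$\frac jg\Big(1-\frac1g\Big)^{j-1}\geqslant\frac1{3g},$$
independently for different petals. For this $A$, the probability that $Z\in\mathcal Z$ and $Z\cap A=\emptyset$ is thus at most $e^{-\sigma/(3g)}\leqslant R^{-g}$.

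The disjoint pairs in one rectangle therefore have total probability at most $R^{-g}+(g\sigma/R)^g\leqslant2(g\sigma/R)^g$. The lemma follows. □

**Theorem 5.2.** *In each of the cases (a) and (b), for every large $\kappa$ and every $N\geqslant1$, there is a network of size $N\leqslant m\leqslant N\,2^{O(\sqrt{\kappa\log\kappa})}$ for which every exact linear formulation has size at least*
$$\rho^{\,\kappa-O(\sqrt{\kappa\log\kappa})}\,m.$$

**Proof.** Let $t$ be an even integer nearest to $\sqrt{\kappa\log\kappa}$, and let $g=\lfloor(\kappa-1)/t\rfloor$. Take the network of Proposition 3.2 with $q=2$. Raise its parameter to $\kappa$ by attaching fewer than $t$ idle sources or copies of $H$ to $\bot$, with zero capacities and demands.

Each $f_Z$ is nonnegative and $2$-local. Setting $h_y=f_Z$, and all other functions to zero, gives a point of $K(G,T)$. Form a matrix with a row $(y,Z)$ for each such point and a column for each set $U_{y',A}$, whose entries are the values $c(U)-d(U)$. By Proposition 3.2(i), the entry is $2f_Z(A)$ if $y=y'$ and zero otherwise. A nonempty positive rectangle thus lies in one of the $N$ diagonal blocks.

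We now use the argument of Yannakakis [19]. Take a formulation of size $S$, and lift each row to one of its solutions. For every $U$, the function $c(U)-d(U)$ has minimum zero on the solution set. By linear programming duality, it equals there a nonnegative combination of the $S$ slacks. So the matrix is a sum of $S$ nonnegative matrices of rank at most one, and their supports are positive rectangles covering its positive entries. Lemma 5.1, applied to each block, gives
$$S\geqslant\frac N8\Big(\frac R{g\sigma}\Big)^g.$$

Here $g\sigma=\kappa^{O(1)}$. By (3), $R^g\geqslant\rho^{\kappa-t}(t+1)^{-g}$. By (3) and (5), $N\leqslant m\leqslant N\rho^{2t}\kappa^{O(1)}$. Hence
$$S\geqslant\rho^\kappa m\,2^{-O(t+g\log\kappa)},$$
and $t+g\log\kappa=O(\sqrt{\kappa\log\kappa})$. □

**Remark 5.3.** Hong and Choi [9] asked whether their binary search can be replaced by a more efficient method. Under SETH, no replacement can save a fixed positive power of $2^km$ on polynomially bounded data, even if it treats all subsets of the sources together. Exponential savings are possible for particular demand graphs, as Proposition 2.4 shows. For a general $H$, however, Lemma 2.3 determines the logarithm of the optimal base only within a factor of two. We leave its exact value open, even for the seven-cycle.
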